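# The Exact Accuracy of Block-$k$ Coordinate Search on Gaussian Binary Least Squares, with an Application to the Symmetric Perceptron

Claude

*Autonomous unpublished manuscript*

## Abstract

The hybrid method of Yuan, Shen and Zheng repeatedly minimizes a discrete objective over $k$ coordinates by exhaustive search. Larger blocks give stronger stationary points, but the resulting gain in accuracy has been unknown. We determine it for binary least squares with an $m\times n$ Gaussian matrix and a fixed right-hand side of norm $o(\sqrt n)$, when $L=\log(n/m)$ satisfies $1\ll L\ll m$ and $kL/m\to\beta<\infty$. Almost all block-$k$ stationary points have objective value $(\psi(\beta)+o(1))\,m^2/(2L)$, for an explicit decreasing function $\psi$. With random working sets and a proximal parameter between $mL^{-1/3}$ and $o(m)$, the value after $T\ge n$ iterations is given by the same formula with $\min(\beta,\frac1m\log T)$ in place of $\beta$. The mechanism behind the case $k=1$ also gives a polynomial-time algorithm for the Gaussian symmetric binary perceptron at density $(4/\pi^2-o(1))\kappa^2\log(1/\kappa)$ as the margin $\kappa$ tends to zero. This improves on the known order $\kappa^2$ and reaches the overlap gap threshold up to a constant factor.

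## 1 Introduction

We study the binary least squares problem
$$\min_{x\in\{-1,1\}^n}F(x)\triangleq\tfrac12\|Ax-b\|^2,\qquad A\in\mathbb R^{m\times n}.\tag{1}$$
Yuan, Shen and Zheng (2017) proposed to solve such problems by exact minimization over working sets of size $k$. They introduced the hierarchy of block-$k$ stationary points, counted these points in a small example, and observed on random underdetermined instances of (1) that accuracy improves with $k$. This leaves open how much accuracy a given block size buys, and how long one must run to obtain it. Three lines of earlier work bear on these questions.

**Stationarity and Running Time.** Beck and Eldar (2013) and Yuan et al. (2017, 2019) order optimality conditions by inclusion. Papp (2007) and Chen et al. (2023) study the number of steps of multi-flip search in the worst case and under perturbation. Gupta et al. (2021) construct poor local minima for vector balancing. These results do not identify the value reached on a typical instance.

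**Local Search on Random Instances.** Krieger, Azriel and Kapelner (2019) bound the imbalance reached by pair switching when $m$ is fixed. Exact terminal values are known for alternating search for a large submatrix (Gamarnik and Li, 2016), and for spherical Langevin dynamics on dimension-free time scales (Sellke, 2023). Barbier (2024) studies chains of nearby perceptron solutions by methods of statistical physics. The difficulty in our setting is that the algorithm rereads the same columns for exponentially many iterations.

**The Symmetric Binary Perceptron.** Here $m=\lfloor\alpha n\rfloor$ and one seeks signs with $\|Ax\|_\infty\le\kappa\sqrt n$. For small $\kappa$, the best guarantees known to us have $\alpha=\Theta(\kappa^2)$ (Bansal and Spencer, 2020; Wengiel, 2026). Gamarnik, Kızıldağ, Perkins and Xu (2022) used the overlap gap property to rule out stable algorithms for $\alpha\ge C\kappa^2\log(1/\kappa)$. They asked whether the logarithm is necessary and suggested that it might be removable. For recent algorithms in the one-sided model, see Zhang and Li (2026) and arXiv:2612.20896. Huang, Sellke and Sun have announced a stochastic-control description of Lipschitz algorithms for perceptron models. We do not use it and know of no evaluation of it at small margin.

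We obtain three results.

**(i)** For Gaussian $A$ with $1\ll\log(n/m)\ll m$ and $k=O(m/\log(n/m))$, we find the number and the typical value of the block-$k$ stationary points (Section 3).

**(ii)** In the same regime, for a stated range of proximal parameters, we find the value reached by the hybrid method with random working sets on every time scale $T\ge n$. The upper and lower bounds match (Section 4).

**(iii)** We solve the Gaussian symmetric perceptron in polynomial time at density of order $\kappa^2\log(1/\kappa)$ for small $\kappa$. The logarithm therefore cannot be removed from any barrier that covers all efficient algorithms (Section 5).

## 2 The Algorithm and the Model

We analyze the following method of Yuan et al. (2017).

> **Algorithm 1: the hybrid method with the random strategy.**
> Input: $k$, $\theta>0$ and $x^0\in\{-1,1\}^n$. For $t=0,1,\dots$:
>
> (S1) Draw a uniformly random $k$-subset $B$ of $\{1,\dots,n\}$.
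>
> (S2) Let $x^{t+1}$ minimize $F(z)+\frac\theta2\|z-x^t\|^2$ over the $z\in\{-1,1\}^n$ that agree with $x^t$ outside $B$. Break ties by a fixed order on the set of changed coordinates.

**Assumption 1.** The entries of $A$ are independent standard Gaussians. The vectors $b$ and $x^0$ are deterministic, and $\|b\|^2=o(n)$. As $m\to\infty$,
$$L\triangleq\log(n/m)\to\infty,\qquad \mu\triangleq m/L\to\infty,\qquad k/\mu\to\beta\in[0,\infty).$$

This covers, for example, $n=m^C$ with $C>1$. It is in force everywhere except in Section 5.1 and Appendix C. We write "w.h.p." for "with probability tending to one". Implicit constants may depend on fixed parameters such as $\beta$ and $\varepsilon$.

**• Flips and Moves.** Let $a_i$ be the columns of $A$. Put $r(x)=Ax-b$, $r^t=r(x^t)$ and $v_S(x)=\sum_{i\in S}x_ia_i$. Flipping the coordinates in $S$ changes the residual from $r$ to $r-2v_S$, and lowers the objective of (S2) by
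$$2\big(\langle r,v_S\rangle-\|v_S\|^2-\theta|S|\big).\tag{2}$$
A *move* is an iteration that changes $x$. A move that flips $j$ coordinates lowers $F$ by at least $2\theta j$. A coordinate is *sampled* when it belongs to a working set. We often use
$$\log\binom nj\le jL+o(m)\qquad\text{for }j=O(\mu).\tag{3}$$

**• The Accuracy Curve.** For $\beta>0$, let $\varphi=\varphi(\beta)$ be the solution of $\varphi-\tanh(\varphi/2)=2\beta$. Define
$$\psi(\beta)\triangleq\max_{y>0}\frac{\beta(y-2\beta)}{\sinh^2(y/2)}=\frac{2\beta}{\sinh\varphi},\qquad\psi(0)\triangleq\frac12,\qquad R(\beta)\triangleq m\sqrt{\psi(\beta)/L}.$$
Differentiation shows that the maximum is attained at $y=\varphi$. The second expression shows that $\psi$ is continuous on $[0,\infty)$. The substitution $y=\beta s$ in the first shows that $\psi$ is strictly decreasing.

## 3 Optimality Analysis

**Definition 1** (Block-$k$ Stationary Point; Yuan et al., 2017). A sign vector is block-$k$ stationary if no flip of at most $k$ coordinates lowers $F$. We denote the set of these points by $\mathcal S_k$.

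We need four lemmas. The first contains two uniform estimates.

**Lemma 1.** (i) W.h.p., $\|Ay\|^2\le16j(m+jL)$ for all $j$ and all $y\in\{0,\pm1\}^n$ with $j$ nonzero entries.

(ii) Fix $\gamma\in(0,\frac12)$, a sign vector $x$, a set $I$ of at least $n/2$ indices, and $1\le\tau\le\sqrt{2(1-2\gamma)L}$. For $g\sim N(0,I_m)$ let
$$p_\tau=\mathbb P\big(g_1\ge\tau,\ \|g\|^2\le(1+\gamma)m\big)=e^{-\tau^2/2-O(\log(2+\tau))}.$$
With probability at least $1-\exp(-me^{\gamma L/2})$, every unit vector $u$ admits at least $p_\tau n/4$ indices $i\in I$ with $\langle x_ia_i,u\rangle\ge\tau$ and $\|a_i\|^2\le(1+\gamma)m$.

*Proof.* (i) There are at most $(2en/j)^j\le e^{jL+2m}$ such vectors $y$. For each, $\|Ay\|^2/j$ has law $\chi_m^2$, and $\mathbb P(\chi^2_m\ge s)\le2^{m/2}e^{-s/4}$. Sum over $y$ and $j$.

(ii) The relative Vapnik–Chervonenkis inequality (Anthony and Shawe-Taylor, 1993) states the following. For $n'$ independent samples with empirical measure $\mathbb P_{n'}$, and a class of sets $H$ with growth function $G$,
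$$\mathbb P\Big(\sup_H\frac{\mathbb P(H)-\mathbb P_{n'}(H)}{\sqrt{\mathbb P(H)}}>s\Big)\le4G(2n')e^{-n's^2/4}.$$
Apply it with $n'=|I|$ and $s=\sqrt{p_\tau}/2$ to halfspaces intersected with a fixed ball. Sauer's lemma gives $G(2n')=e^{O(mL)}$, whereas $p_\tau n\ge me^{\gamma L}$. ∎

The next two lemmas identify $R(\beta)$ as the residual norm at which improving moves disappear.

**Lemma 2.** Fix $\beta_0\ge0$ and $\varepsilon>0$, and let $j=\max(1,\lfloor\beta_0\mu\rfloor)$. There is $c>0$ such that, for each fixed sign vector $x$ and each fixed $I$ with $|I|\ge n/2$, the following holds with probability at least $1-\exp(-me^{cL})$. For every $r\in\mathbb R^m$ with $\|r\|\ge(1+\varepsilon)R(\beta_0)$, some $j$-subset $S\subseteq I$ satisfies
$$\langle r,v_S(x)\rangle-\|v_S(x)\|^2\ge cjm.$$
If $\beta_0=0$, at least $me^{cL}$ singletons do.

The proof is in Appendix A.

**Lemma 3.** Fix $0<\varepsilon<1$ and $0<\delta\le\bar h$, and put $\eta=\frac\varepsilon2\tanh\delta$. For $j\ge\delta\mu$, let $h=h(j)=\min(j/\mu,\bar h)$ and $\varphi=\varphi(h)$. Call a step $z\to z'$ of size $j$ *exceptional* if
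$$\|z'\|^2\le e^{-\varphi}\|z\|^2+(1-e^{-\varphi})(1-\varepsilon)R(\bar h)^2.$$
For fixed $z$ and $v\sim N(0,jI_m)$, the step $z\to z-2v$ is exceptional with probability at most $e^{-(h+\eta)m}$.

*Proof.* For $\lambda=(e^\varphi-1)/(8j)$, a Gaussian integral gives
$$\mathbb E e^{-\lambda\|z-2v\|^2}=\exp\big(-m\varphi/2-\lambda e^{-\varphi}\|z\|^2\big).$$
We also have
$$\lambda(1-e^{-\varphi})=\frac{\sinh^2(\varphi/2)}{2j},\qquad R(\bar h)^2\le R(h)^2\le\frac{jm(\varphi-2h)}{\sinh^2(\varphi/2)}.$$
By Markov's inequality, the probability is at most $\exp(-hm-\varepsilon m(\varphi-2h)/2)$. Finally $\varphi\ge2\delta$, so $\varphi-2h=\tanh(\varphi/2)\ge\tanh\delta$. ∎

**Lemma 4.** Let $c_1,\dots,c_{n'},\zeta$ be independent standard Gaussian vectors. Put $\xi=\frac1{n'}\sum c_i-\zeta/\sqrt{n'}$ and $g_i=c_i-\xi$. Then the $g_i$ are independent standard Gaussians, independent of $\sum c_i$. Moreover $\xi=\frac1{n'}(\sum c_i-\sum g_i)$ has law $N(0,\frac2{n'}I_m)$.

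*Proof.* The vectors are jointly Gaussian, so it suffices to compute covariances. ∎

**Theorem 1 (The Block-$k$ Hierarchy).** Under Assumption 1, for every $\varepsilon>0$ the following hold w.h.p.

(i) $\displaystyle\Big|\log|\mathcal S_k|-n\log2-\frac m2\log\frac{e\,\psi(\beta)\,m}{nL}\Big|\le\varepsilon m$.

(ii) All but a fraction $e^{-\Omega(m)}$ of the points $x\in\mathcal S_k$ satisfy $\big|2LF(x)/m^2-\psi(\beta)\big|\le\varepsilon$.

*Proof.* Write $R=R(\beta)$ and $\mathcal N(\varrho)=2^n(e\varrho^2/(nm))^{m/2}$. We may assume $\varepsilon<1/10$.

*Upper bounds.* The density of $r(x)$ is at most $(2\pi n)^{-m/2}$, and a ball of radius $\varrho$ has volume at most $(2\pi e\varrho^2/m)^{m/2}$. Hence
$$\mathbb E\,\#\{x:\|r(x)\|\le\varrho\}\le\mathcal N(\varrho).\tag{4}$$
Apply Lemma 2 with $\beta_0=0$ if $\beta=0$, and with $\beta_0$ slightly below $\beta$ otherwise. By continuity of $\psi$,
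$$\mathbb E\,\#\{x\in\mathcal S_k:\|r(x)\|\ge(1+\varepsilon)R\}\le2^n\exp(-me^{cL}).\tag{5}$$
This is negligible compared with $\mathcal N(R)=2^ne^{-O(mL)}$.

*A weighted count.* Let $\varrho^2=(1-4\varepsilon)R^2$ and $\lambda=m/(2\varrho^2)$. Put $w(x)=e^{-\lambda\|r(x)\|^2}$ and $Z=\sum_xw(x)$. Let $a=2\lambda n/(1+2\lambda n)$, and let $q$ be the mean of $n$ independent random signs. Gaussian integration gives
$$\mathbb EZ=\mathcal N(\varrho)e^{-m/2+o(m)},\qquad\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le e^{\|b\|^2/n}\,\mathbb E(1-a^2q^2)^{-m/2}.$$
The range $|q|\le\frac12$ contributes at most $\mathbb Ee^{mq^2}\le(1-2m/n)^{-1/2}\to1$ to the last expectation. The remaining range contributes at most $2e^{-n/8+O(mL)}\to0$. Thus $Z/\mathbb EZ\to1$ in probability.

*Trapped points.* Choose $0<\delta\le\varepsilon$ such that $\bar h=\beta+2\delta$ satisfies $\psi(\bar h)\ge(1-\varepsilon)\psi(\beta)$. Call $x$ *trapped* if

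- $(1-5\varepsilon)R^2\le\|r(x)\|^2\le(1-3\varepsilon)R^2$, and
- every point whose Hamming distance from $x$ lies in $[\delta\mu,\delta\mu+k]$ has larger objective value.

Fix $x$ and tilt the law of $A$ by $w(x)$. Then $r=r(x)$ is Gaussian with mean $-b/(1+2\lambda n)$ and covariance $\frac n{1+2\lambda n}I_m$. So $\|r\|/\varrho\to1$ in probability, which gives the first condition.

Write $x_ia_i=g_i+\xi$ by Lemma 4. The tilt depends only on $Ax$, so the $g_i$ remain standard Gaussians independent of $r$. By (3) and Lemma 3, w.h.p. no set $S$ with $\delta\mu\le|S|\le\delta\mu+k$ gives an exceptional step from $r$. Therefore all these sets satisfy
$$\Big\|r-2\sum_{i\in S}g_i\Big\|^2\ge\|r\|^2+(1-e^{-2\delta})\varepsilon R^2.$$
Also $\|\xi\|\le\|Ax\|/n+2\sqrt{m/n}=o(1)$ w.h.p., so $|S|\,\|\xi\|=o(R)$. Hence $x$ is trapped w.h.p. under the tilted law.

Under the original law, the untrapped points thus have expected total weight $o(\mathbb EZ)$. So w.h.p. the trapped points have total weight at least $\mathbb EZ/2$, and their number is at least $\mathcal N(R)e^{-C\varepsilon m}$ for an absolute constant $C$.

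Strict descent by at most $k$ flips at a time leads from a trapped point to a point of $\mathcal S_k$ at distance less than $\delta\mu$. By (3), each endpoint is reached from at most $e^{\delta m+o(m)}$ trapped points. Hence $|\mathcal S_k|\ge\mathcal N(R)e^{-(C+2)\varepsilon m}$ w.h.p. Since $\varepsilon$ is arbitrary, (4), (5) and Markov's inequality give both claims. ∎

**A Running Example.** Compared with $k=1$, block size $\beta m/L$ multiplies the typical objective value by $2\psi(\beta)$. It multiplies the number of stationary points by $(2\psi(\beta))^{m/2}e^{o(m)}$.

| $\beta$ | 0 | 0.25 | 0.5 | 1 | 2 | 3 |
|---|---|---|---|---|---|---|
| $2\psi(\beta)$ | 1 | 0.926 | 0.766 | 0.444 | 0.109 | 0.022 |

## 4 Convergence Analysis

A descent method need not end at a typical stationary point. The next theorem shows that Algorithm 1 does reach the typical value, and gives the time it takes.

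**Theorem 2 (The Convergence Curve).** Suppose that Assumption 1 holds and $mL^{-1/3}\le\theta=o(m)$. Let $n\le T\le\infty$ with $\frac1m\log T\to\omega\in[0,\infty]$. Then the iterates of Algorithm 1 satisfy
$$\frac{2L}{m^2}\,F(x^T)\longrightarrow\psi\big(\min(\beta,\omega)\big)\qquad\text{in probability.}$$

We first control the initial descent. Put $c_i=x_i^0a_i$ and $C_0=32\beta+36$. Let $t_0,t_1,t_2$ be the first times at which $\|r^t\|$ is at most $2C_0m$, $C_0m$ and $2C_0m/\sqrt L$, respectively. Put
$$T_1=\lfloor me^{0.6L}/k\rfloor,\qquad P=\lceil C_0^2m^2/(4\theta)\rceil=O(mL^{1/3}).$$

**Lemma 5.** There is an event $\mathcal G$, determined by $A$ and of probability $1-o(1)$, on which the following hold uniformly in $A$.

(i) W.h.p. over the working sets, $t_1\le T_1$ and $k(t_1-t_0)\le m\log L$. Given any history up to $t_1\le T_1$, w.h.p. $k(t_2-t_1)\le me^{L/6}$.

(ii) At most $P$ flips occur after $t_1$, and $O(mL^{-2/3})$ flips occur after $t_2$.

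(iii) When these times are finite, $x^{t_1}$ has Hamming distance $\Omega(m/\sqrt L)$ from both $x^{t_0}$ and $x^{t_2}$.

*Proof.* Let $\mathcal G$ be the event that $\frac12\sqrt{nm}\le\|r^0\|\le2\sqrt{nm}$ and that the conclusions of Lemma 1 hold. In part (ii) of that lemma take $x=x^0$, all indices, $\gamma=\frac14$, and both $\tau=1$ and $\tau=\sqrt L/2$. Then $p_1=\Omega(1)$ and $p_{\sqrt L/2}\ge e^{-L/7}$.

(i) Suppose that $\|r^t\|\ge C_0m/\tau$ and that at most $p_\tau n/8$ coordinates have been sampled. Let $S$ consist of the previously unsampled $i\in B$ with $\langle c_i,r^t\rangle\ge\tau\|r^t\|$. Its conditional expected size is at least $p_\tau k/8$. By Lemma 1(i),
$$\|v_S\|^2+\theta|S|\le\tfrac12C_0m|S|\le\tfrac12\tau|S|\,\|r^t\|.$$
So (2) gives $\|r^{t+1}\|^2\le\|r^t\|^2-2\tau|S|\,\|r^t\|$, and hence $\|r^{t+1}\|\le\|r^t\|-\tau|S|$.

Start from residual norm $\varrho$ and stop when one of the two suppositions fails. By optional stopping, $k$ times the expected number of iterations is at most $8\varrho/(\tau p_\tau)$. Use $\tau=1$ from times $0$ and $t_0$, and $\tau=\sqrt L/2$ from time $t_1$. The three bounds are $O(me^{L/2})$, $O(m)$ and $O(me^{L/7})$. Markov's inequality proves (i), because the sample counts in (i) are $o(p_\tau n)$.

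(ii) Each flip lowers $F$ by at least $2\theta$.

(iii) By Lemma 1(i), one iteration changes the residual by $O(m/\sqrt L)$. Its norm therefore drops by $\Omega(m)$ in each of the two intervals. By Lemma 1(i) again, the Hamming distance $j$ satisfies $j(m+jL)=\Omega(m^2)$. ∎

*Proof of the upper bound in Theorem 2.* Let $\beta_*=\min(\beta,\omega)$. Take $\beta_0=0$ if $\beta_*=0$, and any $0<\beta_0<\beta_*$ otherwise. The integer $j$ of Lemma 2 is then at most $k$ for large $m$.

Let $I$ be the set of coordinates outside the first $T_1$ working sets. It is independent of $A$ and has size $(1-o(1))n$. There are $e^{O(PL)}$ sign patterns on $I$ within distance $P$ of $x^0$, and $PL=o(me^{cL})$. So w.h.p. Lemma 2 holds for all of them. By Lemma 5, w.h.p. every iterate from time $T_1$ on has one of these patterns.

Condition on $A$ and the first $T_1$ working sets, and assume these events. Whenever $t\ge T_1$ and $\|r^t\|\ge(1+\varepsilon)R(\beta_0)$, some $j$-set has positive gain (2), because $\theta=o(m)$. The next iteration is then a move with probability at least $\binom nj^{-1}\ge e^{-\beta_0m-o(m)}$. If $\beta_0=0$, this probability is at least $me^{cL}/n$.

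At most $P$ moves remain. The expected time spent above this level after $T_1$ is therefore at most $Pe^{\beta_0m+o(m)}$ if $\beta_0>0$, and at most $Pn/(me^{cL})$ if $\beta_0=0$. In both cases it is $o(T)$, and so is $T_1$. Since $F$ never increases, $\|r^T\|\le(1+\varepsilon)R(\beta_0)$ w.h.p. Let $\varepsilon\to0$ and $\beta_0\to\beta_*$. ∎

The lower bound is proved in Appendix B.

**Remarks:** (i) Under the hypotheses of Theorem 2, single flips reach residual norm $(1+o(1))m/\sqrt{2L}$. Larger blocks improve this by a constant factor exactly when $\beta>0$ and $\omega>0$.

(ii) The effective block size at time $T$ is $\min(k,(\log T)/L)$. If $\beta>0$, the gap to the final value remains $\Omega(m^2/L)$ for $e^{\omega m}$ iterations, for every $\omega<\beta$. Yuan et al. (2017) state a linear rate under an additional error-bound assumption. In the present model, a linear rate can hold only with a contraction factor exponentially close to one.

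## 5 Additional Discussions

### 5.1 When the error is measured in the maximum norm

The factor $\sqrt{2L}$ arises because coordinate descent flips only columns that are unusually well aligned with the residual. The same selection can steer the residual toward any target set. As in the greedy strategy of Yuan et al. (2017), we score coordinates one at a time.

> **Algorithm 2: one round, with target set $\mathcal K$, threshold $\tau$ and a pool of unused coordinates.**
>
> (S1) Let $p$ be a point of $\mathcal K$ nearest to $r=Ax$. Put $d=\|r-p\|$. Stop if $d=0$; otherwise put $u=(r-p)/d$.
>
> (S2) Scan the pool and flip each $i$ with $\langle x_ia_i,u\rangle\ge\tau$. Stop when these inner products sum to at least $d/2$.

**Theorem 3 (The Symmetric Binary Perceptron).** For every $\varepsilon>0$ there is $\alpha_0>0$ with the following property. Fix $0<\alpha<\alpha_0$, and let $A$ be a standard Gaussian matrix with $m=\lfloor\alpha n\rfloor$ rows. A fixed schedule of rounds of Algorithm 2, using $O(mn)$ arithmetic operations, returns $x\in\{-1,1\}^n$ such that w.h.p., as $n\to\infty$,
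$$\|Ax\|_\infty\le(1+\varepsilon)\,\pi\sqrt{\frac m{2\log(1/\alpha)}}.$$
Consequently, for all sufficiently small $\kappa$, the perceptron with margin $\kappa$ is solved w.h.p. at every fixed density $\alpha\le(4/\pi^2-\varepsilon)\,\kappa^2\log(1/\kappa)$.

The proof is in Appendix C. Correcting the residual in stages with fresh columns goes back to Kim and Roche (1998). The logarithm comes from flipping only a small fraction of each pool. The constant $\pi$ comes from the choice of target.

### 5.2 Scope

All three theorems are asymptotic and concern Gaussian matrices and binary variables. Theorem 2 does not cover $\theta=0$ or greedy working sets. Its limit point is a fixed point of the proximal step, which need not lie in $\mathcal S_k$, although it has asymptotically the same value as almost every point of $\mathcal S_k$. We do not claim that the constant $4/\pi^2$ is optimal, or that Algorithm 2 is stable in the sense of Gamarnik et al. (2022).

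## 6 Conclusions

In the Gaussian regime studied here, one function $\psi$ gives the number of block-$k$ stationary points, their typical value, and the convergence curve of the hybrid method. Exhaustive search over random blocks starts to improve on single flips at block size of order $m/\log(n/m)$, and it then needs exponentially many iterations. Selective single flips already suffice to reach the order of the overlap gap threshold in the symmetric perceptron.

# Appendix

Appendix A proves Lemma 2, Appendix B completes the proof of Theorem 2, and Appendix C proves Theorem 3.

## A Existence of Improving Moves

By symmetry, take $x$ to be the all-ones vector. It suffices to treat $\|r\|=(1+\varepsilon)R$ with $R=R(\beta_0)$, since scaling $r$ up preserves the conclusion.

If $\beta_0=0$, apply Lemma 1(ii) with $\tau=\sqrt{2(1-2\gamma)L}$ and $u=r/\|r\|$. It supplies at least $me^{\gamma L}/4$ columns with
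$$\langle r,a_i\rangle-\|a_i\|^2\ge\big((1+\varepsilon)\sqrt{1-2\gamma}-1-\gamma\big)m.$$
The coefficient of $m$ is positive for small $\gamma$.

Now let $\beta_0>0$. We use a truncated second moment, in the spirit of the analysis of sparse regression codes by Venkataramanan and Tatikonda (2017). We then amplify by concentration, as in Frieze (1990). Fix $r=(1+\varepsilon)Ru$ with $\|u\|=1$.

**Step 1: a tilted law.** Put $\varphi=\varphi(\beta_0)$, $\rho=e^{-\varphi}$ and $a=\sqrt{\rho\tanh(\varphi/2)}$. Direct calculation gives
$$a\sqrt{2/\sinh\varphi}=a^2+\rho,\qquad\tfrac12(a^2+\rho-1-\log\rho)=\beta_0.\tag{6}$$
Let $a'=a/(1+\varepsilon/2)$. Tilt the law of $j$ independent Gaussian columns by a function $\Lambda$ of their sum $v$, so that $v/\sqrt j\sim N(a'\sqrt m\,u,\rho I_m)$. Call the new law $\mathbb Q$. By (6), its relative entropy is $H=(1-2\gamma)\beta_0m$ for a constant $\gamma\in(0,\frac12)$.

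Since $R^2=(2+o(1))jm/\sinh\varphi$ and $a'<a<(1+\varepsilon)a'$, (6) also gives $\langle r,v\rangle-\|v\|^2=\Omega(jm)$ w.h.p. under $\mathbb Q$. So for a constant $c_1>0$, w.h.p. under $\mathbb Q$,
$$\|r-2v\|\le\|r\|-3c_1R.\tag{7}$$

For $J\subseteq\{1,\dots,j\}$ with $|J|=qj>0$, let $\Lambda_J$ be the likelihood ratio of the columns in $J$, and put $\Lambda_\emptyset=1$. This ratio depends only on the sum of these columns divided by $\sqrt{|J|}$, whose law under $\mathbb Q$ is
$$N\big(a'\sqrt{qm}\,u,\ (1-q+q\rho)I_m\big).$$
Convexity of $s\mapsto s-1-\log s$ gives $\mathbb E_{\mathbb Q}\log\Lambda_J\le qH$. Up to a constant, $\log\Lambda_J$ has the form $\langle y,\zeta\rangle+s\|\zeta\|^2$, where $\zeta$ is standard Gaussian, $\|y\|=O(\sqrt m)$ and $|s|\le1$. For fixed $\delta>0$, the inequality
$$\log\Lambda_J\le|J|H/j+\delta m\tag{8}$$
therefore fails with probability $e^{-\Omega(m)}$. Let $E$ be the event that (7) holds and that (8) holds for every $J$. Since $2^j=e^{o(m)}$, we have $\mathbb Q(E)\to1$.

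**Step 2: one pool.** A *pool* consists of $j$ groups of $D=\lfloor e^{(1-\gamma)L}\rfloor$ columns. Note that $\log D\ge H/j$ for large $m$. Let $Z$ be the sum of $\Lambda\mathbf 1_E$ over the $D^j$ choices of one column from each group. Then $\mathbb EZ=D^j\mathbb Q(E)$.

Two choices that agree exactly on $J$ contribute to $\mathbb EZ^2$ at most
$$\mathbb E\big[\Lambda_J^2\,\mathbf 1\{\text{(8) holds for }J\}\big]\le D^{|J|}e^{\delta m}.$$
There are at most $D^{2j-|J|}$ such pairs, so $\mathbb EZ^2\le2^jD^{2j}e^{\delta m}$. Since $\delta$ is arbitrary, some choice satisfies (7) with probability at least $e^{-o(m)}$.

The minimum $X$ of $\|r-2v\|$ over all choices is a $2\sqrt j$-Lipschitz function of the pool. As $R^2/j=\Theta(m)$, Gaussian concentration gives $\mathbb P(|X-\mathbb EX|>c_1R/2)\le e^{-\Omega(m)}$. Comparing the two probability bounds yields $\mathbb EX\le\|r\|-\frac52c_1R$. Hence $X\le\|r\|-2c_1R$ except with probability $e^{-\Omega(m)}$.

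**Step 3: all residuals.** The set $I$ contains at least $e^{\gamma L}$ disjoint pools. They all fail with probability $\exp(-\Omega(me^{\gamma L}))$. Take a union bound over a $c_1R$-net of the sphere of radius $(1+\varepsilon)R$, which has size $e^{O(m)}$. Every $r$ on the sphere then has a $j$-set $S$ with $\|r-2v_S\|\le\|r\|-c_1R$. This gives $\langle r,v_S\rangle-\|v_S\|^2\ge c_1R^2/4=\Omega(jm)$. ∎

## B The Lower Bound in Theorem 2

We show that a run which ends too low contains an exceptional step on columns that it had not flipped before. Forbidding those columns until that step does not change the run, and this restores independence. To pay for the dependence created by the initial descent, we run many continuations. This use of many copies resembles multi-overlap arguments (Rahman and Virág, 2017; Gamarnik et al., 2022).

Fix $0<\varepsilon<1/10$ and let $\beta_*=\min(\beta,\omega)$. Choose $\delta>0$ such that $\bar h=\beta_*+2\delta$ satisfies $\psi(\bar h)\ge(1-\varepsilon)\psi(\beta_*)$. We use Lemma 3 with these parameters. Choose an integer $J$ with $e^{-2\delta J}\le\varepsilon$, and put
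$$M=\lceil\log^2L\rceil,\qquad N=mL^{-3/5}.$$
Then $\mu=o(N)$ and $MN=o(m/\sqrt L)$. Call a residual *deep* if its squared norm is at most $(1-3\varepsilon)R(\beta_*)^2$.

### B.1 An auxiliary experiment

Fix $r\in\mathbb R^m$ and a set $I$ of at least $n/2$ *active* coordinates. Let $(c_i)_{i\in I}$ be independent standard Gaussian vectors, and write $c_Y=\sum_{i\in Y}c_i$.

The state of a *run* is a set $Y\subseteq I$, initially empty, with residual $r-2c_Y$. The run performs $T$ iterations of Algorithm 1 in which only active coordinates may be flipped. Flipping a coordinate toggles its membership in $Y$.

Perform $M$ runs in order, with the same columns and independent working sets. A flip is *new* if its coordinate has not been flipped before, in this run or an earlier one. Otherwise it is *repeated*. Let $\mathcal E$ be the event that every run

- makes at most $P$ flips,
- makes at most $N$ repeated flips and at least $2N$ new flips, and
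- ends with a deep residual.

**Lemma 6.** For large $m$, uniformly in $r$, $I$ and $S\subseteq I$,
$$\mathbb P\big(\mathcal E,\text{ and every }i\in S\text{ is flipped in some run}\big)\le(2MP/n)^{|S|}e^{-\eta Mm/2}.$$

*Proof.* Ties have probability zero, so the experiment is invariant under permutations of $I$. Given $\mathcal E$, the set of flipped coordinates is exchangeable and has size at most $MP$. It therefore suffices to treat $S=\emptyset$. Condition on all working sets.

**Step 1: each run contains an exceptional step.** Assume $\mathcal E$ and consider a run with final state $Y^*$. At least $N$ elements of $Y^*$ had their new flip in this run. Order them by the iteration of that flip.

Going backward in time, collect whole iterations until at least $\delta\mu$ of these elements have been gathered. Do this $J$ times, which is possible because $\mu=o(N)$. We obtain sets $Y_1,\dots,Y_J$, indexed in chronological order. Each has size in $[\delta\mu,\delta\mu+k]$. Each consists of part of one working set together with fewer than $\delta\mu$ other elements.

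Put
$$W_i=Y^*\setminus(Y_{i+1}\cup\dots\cup Y_J),\qquad z_i=r-2c_{W_i}.$$
Then $z_i=z_{i-1}-2c_{Y_i}$, and $z_J$ is the final residual. If none of these $J$ steps were exceptional, the bound $\varphi\ge2\delta$ would give
$$\|z_J\|^2>(1-e^{-2\delta J})(1-\varepsilon)R(\bar h)^2\ge(1-3\varepsilon)R(\beta_*)^2.$$
This contradicts $\mathcal E$. So some step $z_{i-1}\to z_i$ is exceptional.

**Step 2: this step has a short description.** By (3), the number of possible sets $Y_i$ of size $j$ is at most
$$\min\big(e^{jL},\ T2^ke^{\delta m}\big)\,e^{o(m)}\le e^{h(j)m+o(m)}.$$
For the last inequality, note that $j/\mu\le\beta+2\delta$. Thus $j/\mu>\bar h$ can occur only when $\beta_*=\omega$.

Let $\nu\le P$ be the number of moves of this run before the first flip in $Y_i$. Immediately after these $\nu$ moves, let $\Pi$ be the set of coordinates flipped so far in any run, and let $Y$ be the current state. We have $|\Pi|\le MP$, $Y\subseteq\Pi$ and $W_{i-1}=Y^*\cap\Pi$.

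Every element of $W_{i-1}\triangle Y$ undergoes a repeated flip later in this run. This set therefore has at most $N$ elements. We record their positions in the sorted list $\Pi$. The number of choices for $\nu$ and these positions is at most
$$(P+1)(eMP/N)^N=e^{o(m)}.$$

**Step 3: independence.** Fix a description for each run $\ell$, consisting of a set $Y^{(\ell)}$, a number $\nu_\ell$ and a set of positions. The sets $Y^{(\ell)}$ may be assumed disjoint, since their new flips occur in different runs.

Modify the experiment by forbidding flips in $Y^{(\ell)}$ until run $\ell$ has made $\nu_\ell$ moves. At that moment, compute the starting point $z^{(\ell)}$ of the step from the state and the recorded positions. Put $z^{(\ell)}=0$ if this is undefined.

Deleting options that are not chosen does not change a minimizer. So, if the original experiment has the given descriptions, the two experiments coincide and all the steps $z^{(\ell)}\to z^{(\ell)}-2c_{Y^{(\ell)}}$ are exceptional.

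In the modified experiment, $z^{(\ell)}$ depends only on columns outside $Y^{(\ell)}\cup\dots\cup Y^{(M)}$. Apply Lemma 3 conditionally for $\ell=M,M-1,\dots,1$. All the steps are exceptional with probability at most
$$\prod_{\ell=1}^M\exp\big(-(h(|Y^{(\ell)}|)+\eta)m\big).$$
Summing over the descriptions gives $\mathbb P(\mathcal E)\le e^{-(\eta-o(1))Mm}$. ∎

### B.2 Transfer to Algorithm 1

Draw an infinite sequence $\mathcal B$ of working sets and use it to run Algorithm 1 until time $t_1$. From $x^{t_1}$, run $M$ *continuations* of $T$ iterations each, with fresh independent working sets. Define new and repeated flips among the continuations as above.

Let $U_0$ be the union of the first $T_1$ sets of $\mathcal B$. Let $V$ consist of the first $2m$ indices outside $U_0$, and put $U=U_0\cup V$. Call the union of the $\lfloor m\log L/k\rfloor$ sets of $\mathcal B$ starting at time $t_0$ the *window*. Let $\mathcal G'$ be the event that

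- $\mathcal G$ holds, $t_1\le T_1$ and $k(t_1-t_0)\le m\log L$, and
- at most $N$ coordinates of the window were sampled before $t_0$.

Given the history up to $t_0\le T_1$, the last count has expectation at most $me^{-0.4L}\log L=o(N)$. Together with Lemma 5, this gives $\mathbb P(\mathcal G')\to1$.

Let $\mathcal E'$ be the event that $\mathcal G'$ holds, the continuations satisfy the conditions of $\mathcal E$, and each makes at most $N$ flips in $U$. Suppose, for a contradiction, that $r^T$ is deep with probability at least a constant $4p_0>0$ along a subsequence.

**Step 1: $\mathbb P(\mathcal E')\ge p_0^{M+1}$.** Since $F$ never increases, a continuation ends deep with probability at least $4p_0-o(1)$. Hence, with probability at least $p_0$, the pair $(A,\mathcal B)$ lies in $\mathcal G'$ and gives conditional probability at least $2p_0$ of ending deep. Fix such a pair and the earlier continuations.

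By Lemma 5, the next continuation makes at most $P$ flips, and w.h.p. it reaches $t_2$ within $me^{L/6}$ samples. Among that many samples, count those that lie in $U$, were flipped by an earlier continuation, or repeat a sample of this continuation. The expected count is at most
$$me^{L/6}\cdot3me^{0.6L}/n=o(N).$$
Only $o(N)$ flips occur after $t_2$. So w.h.p. at most $N$ flips are repeated or lie in $U$. By Lemma 5(iii), at least $2N$ flips are then new.

Each continuation thus meets all the requirements with conditional probability at least $2p_0-o(1)\ge p_0$. This proves the claim.

**Step 2: $\mathbb P(\mathcal E')\le e^{-\eta Mm/4}$.** Condition on $\mathcal B$. On $\mathcal E'$, record the following data:

- the value of $t_0$;
- the set $Z$ on which $x^{t_0}$ and $x^{t_1}$ differ;
- the set $S\subseteq U$ of coordinates flipped by some continuation;
- the signs $\sigma$ of $x^{t_1}$ on $S$.

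The set $Z\subseteq U_0$ lies in the window, so there are $e^{O(m\log L)}$ choices of $(t_0,Z)$. Also $|S|\le MN$.

Let $Z'$ be obtained from $Z$ by deleting $S$ and all coordinates sampled before $t_0$. Let $V'=V\setminus S$. By Lemma 5(iii), $|Z'|=\Omega(m/\sqrt L)$, and $|V'|\ge m$.

Now fix the data, so that $t_0$ is a deterministic integer, and define
$$r^*=r^{t_0}-2\sum_{i\in Z}x_i^{t_0}a_i.$$
If $\mathcal E'$ occurs with these data, then $r^*=r^{t_1}$ and $\|r^*\|\le C_0m$. The continuations never flip $U\setminus S$. They therefore coincide with the auxiliary runs started at $r^*$ with active set $I=U^c\cup S$. The active columns are $x_i^0a_i$ for $i\notin U$ and $\sigma_ia_i$ for $i\in S$. For fixed data, these are independent standard Gaussians.

Condition on all columns outside $Z'\cup V'$ and on $\sum_{i\in Z'\cup V'}x_i^0a_i$. This determines the active columns and $r^0$. It also determines the first $t_0$ iterations, which use only $r^0$ and sampled columns. The vector $r^*$ is then a known vector minus $2\sum_{i\in Z'}x_i^0a_i$. It is Gaussian with covariance
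$$\frac{4|Z'||V'|}{|Z'|+|V'|}\,I_m=\Omega(m/\sqrt L)\,I_m.$$
Its maximal density, multiplied by the volume of the ball of radius $C_0m$, is at most $e^{O(m\log L)}$.

Bound the density by its maximum and apply Lemma 6 at each point of this ball. The probability of $\mathcal E'$ with the given data is at most
$$e^{O(m\log L)}(2MP/n)^{|S|}e^{-\eta Mm/2}.$$
Finally,
$$\sum_{S,\sigma}(2MP/n)^{|S|}\le(1+4MP/n)^{|U|}=e^{o(m)}.$$
Summing over all data gives $\mathbb P(\mathcal E')\le\exp(O(m\log L)-\eta Mm/2)$. This proves the claim, because $M/\log L\to\infty$.

The two steps contradict each other for large $m$. Hence $\|r^T\|^2>(1-3\varepsilon)R(\beta_*)^2$ w.h.p., and Theorem 2 follows. ∎

## C The Symmetric Perceptron

Here $0<\varepsilon\le\frac12$ and $L=\log(1/\alpha)$ are fixed, $L$ is large in terms of $\varepsilon$, and $n\to\infty$. Start from the all-ones vector. Put
$$\tau_*=\sqrt{2(1-\varepsilon)L},\qquad K=(1+\varepsilon)\pi\sqrt m/\tau_*,\qquad\chi=10^{-6}\varepsilon^4.$$
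Let $f(y)=K^{-1}\cos^2(\pi y/(2K))$ on $[-K,K]$. This density has Fisher information $\int f'^2/f=\pi^2/K^2$.

Form the vector of quantiles of $f$ at levels $(i-\frac12)/m$, and let $\mathcal P$ be the set of its coordinate permutations. Then $\mathcal P\subseteq[-K,K]^m$. A nearest point of $\mathcal P$ is found by sorting.

**Lemma 7.** Uniformly in $p\in\mathcal P$ and $\sigma\ge0$, a standard Gaussian vector $g$ satisfies
$$\mathbb E\operatorname{dist}(p+\sigma g,\mathcal P)\le\frac{\pi\sigma^2\sqrt m}{2K}+o(K\sqrt m).$$

*Proof.* Let $f_s$ be the convolution of $f$ with $N(0,s)$, and let $q_s$ be its quantile function. The heat equation gives $\partial_sq_s=-\frac12(f_s'/f_s)(q_s)$. By Cauchy–Schwarz, convolution does not increase Fisher information. Hence $\|\partial_sq_s\|_{L^2(0,1)}\le\pi/(2K)$. So $f_{\sigma^2}$ and $f$ can be coupled with root mean square difference at most $\pi\sigma^2/(2K)$.

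Let $y$ have independent coordinates of density $f$, independent of $g$. Couple $y+\sigma g$ coordinatewise in this way with a vector $y'$ that has the law of $y$. Convergence of empirical quantiles gives $\mathbb E\operatorname{dist}(y,\mathcal P)=o(K\sqrt m)$.

By symmetry, the expectation in the lemma is the same for all $p\in\mathcal P$. Taking $p$ nearest to $y$ bounds it by $\mathbb E\|y+\sigma g-y'\|+2\,\mathbb E\operatorname{dist}(y,\mathcal P)$. ∎

We use disjoint pools of total size at most $n/2$.

**Lemma 8.** Consider a round with threshold $\tau\ge1$, a deterministic bound $D\ge m^{1/3}$, and a pool whose size times $\mathbb P(N(0,1)\ge\tau+1)$ is at least $2D$. Fix a nonempty closed set $\mathcal K'$. Outside an event of probability $O(n^{-2})$, the following holds if $d\le D$. The round stops after $j\le D/(2\tau)+1$ flips, and the new residual $r'$ satisfies
$$\operatorname{dist}(r',\mathcal K')\le\mathbb E_g\operatorname{dist}(p+2\sqrt j\,g,\mathcal K')+4\sqrt\alpha\,D.$$

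*Proof.* The case $d=0$ is immediate. The past is determined by the earlier pools and by the sum of the remaining columns, of which there are at least $n/2$. By Lemma 4, these columns are $a_i=g_i+\xi$, where the $g_i$ are standard Gaussians independent of the past.

Outside an event of probability $O(n^{-2})$, we have $\|\xi\|\le3\sqrt\alpha\le1$ and $\max_i|\langle g_i,u\rangle|=O(\sqrt{\log n})$, and at least $D$ pool members satisfy $\langle g_i,u\rangle\ge\tau+1$. The round then stops as claimed, and the sum overshoots $d/2$ by $O(\sqrt{\log n})$.

The number $\langle\xi,u\rangle$ is determined by the past and the numbers $\langle g_i,u\rangle$. The same is therefore true of the flipped set $S$. Let $\Pi$ denote projection onto $u^\perp$. Then $\sum_{i\in S}\Pi g_i=-\sqrt j\,\Pi g$ for a standard Gaussian $g$ independent of the past and of $S$. Thus
$$r'=p+2\sqrt j\,g-2j\,\Pi\xi+\Big(d-2\sum_{i\in S}\langle a_i,u\rangle-2\sqrt j\,\langle g,u\rangle\Big)u.$$
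With probability $1-O(n^{-2})$, the last two terms have total norm at most $6\sqrt\alpha\,j+O(\sqrt{D\log n})$. With the same probability, Gaussian concentration puts $\operatorname{dist}(p+2\sqrt j\,g,\mathcal K')$ within $O(\sqrt{D\log n})$ of its conditional mean. Since $D\ge m^{1/3}$, the errors sum to at most $4\sqrt\alpha D$. ∎

*Proof of Theorem 3.* We run three phases and maintain a deterministic bound $D$ on the distance to the current target. Initially $\operatorname{dist}(r,\mathcal P)\le2\sqrt{nm}$ w.h.p.

**Phase 1.** Use target $\mathcal P$, threshold $1$ and pools of size $\lfloor n/(8L)\rfloor$. The pool condition holds for small $\alpha$. While $D\ge16m$, Lemma 8 bounds the next distance by
$$2\sqrt{(D/2+1)m}+4\sqrt\alpha D\le D/2.$$
After at most $L$ rounds, $D\le16m$.

**Phase 2.** Use target $\mathcal P$, threshold $\tau_*$ and pools of the same size. The pool condition holds because $\mathbb P(N(0,1)\ge\tau_*+1)\ge\alpha^{1-\varepsilon/2}$. While $D\ge\chi K\sqrt m$, Lemmas 7 and 8 bound the next distance by
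$$\Big(\frac{\pi\sqrt m}{\tau_*K}+4\sqrt\alpha+o(1)\Big)D\le(1-\varepsilon/3)D.$$
After $O_\varepsilon(\log L)\le L$ rounds, the distance is at most $\chi K\sqrt m$.

**Phase 3.** For $s=0,1,\dots$ put
$$K_s=(1+\varepsilon-\varepsilon2^{-s})K,\qquad D_s=\chi16^{-s}K\sqrt m.$$
While $D_s\ge m^{1/3}$, perform a round with target $[-K_s,K_s]^m$, threshold $\tau_*$ and a pool of size $\lfloor2^{-s}n/8\rfloor$. The pool condition again holds.

We show by induction that the distance to the target before round $s$ is at most $D_s$. For $s=0$ this follows from Phase 2. In round $s$, the noise variance satisfies $\sigma^2=4j\le\chi16^{-s}K^2$, and the next box is wider on each side by $\Delta=\varepsilon2^{-s-1}K$. Since $(|y|-\Delta)_+^2\le y^6/\Delta^4$,
$$\mathbb E_g\operatorname{dist}\big(p+\sigma g,[-K_{s+1},K_{s+1}]^m\big)\le\frac{\sqrt{15m}\,\sigma^3}{\Delta^2}\le\frac{\sqrt{240\chi}}{\varepsilon^2}D_s\le\frac{D_s}{32}.$$
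For $4\sqrt\alpha\le1/32$, Lemma 8 completes the induction.

There are $O(\log n)$ rounds, and their pools contain at most $n/2$ coordinates in total. So w.h.p. all rounds succeed, and at the end
$$\|Ax\|_\infty\le(1+\varepsilon)K+m^{1/3}.$$
Rescaling $\varepsilon$ gives the stated bound. The initial residual and all scans cost $O(mn)$ operations, and each round needs at most one sort.

For the last claim, $\alpha/\log(1/\alpha)$ is increasing in $\alpha$. At $\alpha=c\kappa^2\log(1/\kappa)$ we have $\log(1/\alpha)=(2+o(1))\log(1/\kappa)$ as $\kappa\to0$. The bound then equals $(1+\varepsilon)(\pi\sqrt c/2+o(1))\kappa\sqrt n$. For any $c<4/\pi^2$, this is at most $\kappa\sqrt n$ once $\varepsilon$ and $\kappa$ are small. ∎
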